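# Viscosity Solutions of Pessimistic Bilevel Problems: Exact Rates for Linear-Quadratic Data and a Selection Principle for Bilinear Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pessimistic bilevel problem may have no solution. Lignola and Morgan proposed as a substitute the viscosity solution, a limit of the leader's optimal decisions against an ε-optimal follower. We study whether this limit exists, which point it is, and how fast the security value is approached.

Suppose that the costs are quadratic on a polytope, the follower's convex and the leader's concave in the follower's variable. Then the regularized solution sets converge. The error in the value is either $O(\varepsilon)$, and then every viscosity solution is exact, or asymptotic to $c\,\varepsilon^{k/(k+1)}$ for an integer $k\ge1$.

For bilinear problems with $n$ leader variables and a fixed follower polytope, the second case occurs exactly when there is no exact solution. Then $k\le n$ is a topological invariant of the leader's worst-case cost, and the viscosity solutions are precisely the minimizers of the last of $2n+1$ viscosity functions, defined recursively by linear programs. If the follower's vertices are listed, as in bimatrix games, a viscosity solution is computable in polynomial time. The Ekeland regularization may select a different point, and locating it is NP-hard. No nondegeneracy assumption is made.

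## 1 Introduction

This paper deals with pessimistic bilevel optimization problems, $(PBOP)$, where a leader minimizes her worst cost over the optimal responses of a follower. The infimum $\omega$, the security value, may fail to be attained even in a bimatrix game. The classical remedy is to let the follower be ε-optimal [3, 4, 5]. Lignola and Morgan [1] built on it the notion of *viscosity solution*, a limit as $\varepsilon\to0$ of solutions to the regularized problems. They showed that such a limit minimizes the lower semicontinuous hull $C$ of the leader's worst-case cost.

The name comes from Attouch [2], whose theory rests on a selection principle: among all minimizers, the limit minimizes an explicit viscosity function. No such function is available in [1], and three questions remain:

1) Do the regularized solutions converge? The definition in [1] asks for one point serving every sequence of tolerances, while the existence proof gives one point for each sequence. The difference is real (Example 6.5).

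2) Which minimizers of $C$ are selected? Is an exact solution recovered when there is one?

3) What does the regularization cost, and can the limit be computed?

The convergence results we know of on Point 1) concern subsequences [5, 6], and we know of no earlier answer to Point 2). On Point 3), the security value of a finite game is obtained by linear programming [7]. Lin and Chen [8] bound the error by $O(\sqrt\varepsilon)$ for a nondegenerate follower with finitely many actions, and show that this order can be reached. Gan, Han, Wu and Xu [9] admit only pure ε-optimal responses and prove NP-hardness of approximation for a fixed tolerance.

We first treat linear-quadratic problems whose leader's cost is concave in the follower's variable. The whole family of regularized solution sets converges, and the only possible exponents of the error below $1$ are $\frac12,\frac23,\frac34,\dots$ (Theorem 3.1). If the follower is linear, all viscosity solutions are exact as soon as one exact solution exists.

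For bilinear problems without exact solutions, we then find the missing viscosity functions and obtain a necessary and sufficient condition for a point to be a viscosity solution (Theorem 4.1). The exponent is $r/(r+1)$, where $r$ counts how many times one can pass to the limits of minimizing sequences before none is left. For a follower given by a list of actions, this leads to a polynomial-time algorithm (Theorem 5.1). Contrary to a remark in [1, Section 2.1], the regularization matters: the Ekeland family of [1] can select another point, and one that is NP-hard to locate (Theorem 5.2).

Several tools are borrowed. Penalizing the follower's regret is standard; see [10, 11]. Solving parametric programs over rational functions goes back to Jeroslow [12], and developments by epi-convergence to [13, 2]. Our nested linear programs are reminiscent of Veinott's sensitive optimality criteria [14]. The integer $r$ plays a role similar to Sturm's singularity degree [15].

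Section 2 contains the definitions and a dual representation. Sections 3 and 4 treat linear-quadratic and bilinear problems, and Section 5 deals with computation. Examples and counterexamples are collected in Section 6, and Section 7 concludes.

## 2 Preliminaries and duality

### 2.1 Setting and definitions

Let $T'\subset\mathbb R^n$, $n\ge1$, be nonempty and compact. Let $\mathcal K$ be a continuous map on $T'$ whose values are nonempty compact convex subsets of a Euclidean space, and let $G$ be its graph. The costs $F$ of the follower and $L$ of the leader are continuous on $G$. Unless otherwise stated, **$F(t,\cdot)$ is convex and $L(t,\cdot)$ is concave on $\mathcal K(t)$.**

The follower's regret and solution map are
$$R(t,y)=F(t,y)-\min_{z\in\mathcal K(t)}F(t,z),\qquad \mathcal M(t)=\{y\in\mathcal K(t):R(t,y)=0\}.$$
We consider
$$(PBOP)\qquad \text{minimize }\ \psi(t)=\max_{y\in\mathcal M(t)}L(t,y)\ \text{ over } T'.$$
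We put $\omega=\inf\psi$, and call $t$ an *exact solution* if $\psi(t)=\omega$. For $\varepsilon>0$, let
$$i_\varepsilon(t)=\max\{L(t,y):y\in\mathcal K(t),\ R(t,y)\le\varepsilon\},\qquad \omega_\varepsilon=\min_{T'} i_\varepsilon,\qquad V_\varepsilon=\operatorname*{argmin}_{T'} i_\varepsilon .$$
By convexity, the supremum over $\{R<\varepsilon\}$ has the same value. So we treat at once the families $\mathfrak M$ and $\widetilde{\mathfrak M}$ of [1].

**Definition 2.1** [1, Definition 2.2] *A point $\tilde t$ is a viscosity solution if, for every sequence $\varepsilon_\nu\downarrow0$, one has $\omega_{\varepsilon_\nu}\to\omega$ and there are $t_\nu\in V_{\varepsilon_\nu}$ with a subsequence converging to $\tilde t$. The set of viscosity solutions is denoted by $V$.*

If $\omega_\varepsilon\to\omega$, this means that $\operatorname{dist}(\tilde t,V_\varepsilon)\to0$. If moreover $V_\varepsilon$ converges in the Hausdorff distance, its limit is $V$, and every cluster point of regularized solutions is a viscosity solution.

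**Definition 2.2** *$(PBOP)$ is linear-quadratic if $G$ is a polytope and $F,L$ are polynomials of degree at most two, with the convexity and concavity above. It is bilinear if $T'$ is a polytope, $\mathcal K(t)$ is a fixed polytope $Y'$, and $F,L$ are affine in each of $t$ and $y$ separately.*

Bilinear problems are linear-quadratic. They include the mixed extensions of bimatrix games.

We use Hoffman's lemma [16]: the distance from a point to a nonempty polyhedron is at most a constant, depending only on the constraint matrix, times the largest constraint violation. In particular, $\mathcal K$ is automatically continuous when $G$ is a polytope.

A sequence $(t_\nu)$ is *minimizing* if $\psi(t_\nu)\to\omega$. For a closed set $S\subseteq T'$, let $S^\flat$ be the closed set of limits of minimizing sequences contained in $S$.

**Definition 2.3** *Let $S_0=T'$ and $S_{i+1}=S_i^\flat$. The depth of $(PBOP)$ is $r=\sup\{i:S_i\ne\emptyset\}$.*

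Thus $S_1=\operatorname{argmin}C\neq\emptyset$, and exact solutions lie in every $S_i$. The depth is unchanged by homeomorphisms of $T'$ and by continuous strictly increasing transformations of $\psi$.

Finally, $\Phi_\mu$ *epi-converges* to $U$ as $\mu\to\infty$ if two conditions hold:

- $\liminf\Phi_{\mu_\nu}(t_\nu)\ge U(t)$ whenever $\mu_\nu\to\infty$ and $t_\nu\to t$;
- for every $t$ there are $t_\mu\to t$ with $\limsup\Phi_\mu(t_\mu)\le U(t)$.

On the compact set $T'$, the minima then converge to $\min U$, and cluster points of minimizers minimize $U$ [17].

### 2.2 A dual representation

For $\mu\ge0$, put
$$W_\mu(t)=\max_{y\in\mathcal K(t)}\{L(t,y)-\mu R(t,y)\},\qquad w(\mu)=\min_{T'}W_\mu,\qquad \mathcal A(\mu)=\operatorname*{argmin}_{T'}W_\mu .$$
By compactness, $W_\mu(t)$ is continuous in $(t,\mu)$ and decreases to $\psi(t)$ as $\mu\to\infty$. Hence $w$ is continuous and decreases to $\omega$. With $\inf\emptyset=+\infty$, let
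$$\mu^*=\inf\{\mu\ge0:w(\mu)=\omega\},\qquad \kappa(t)=\inf\{\mu\ge0:W_\mu(t)=\psi(t)\}.$$
The number $\kappa(t)$ is the leader's largest extra cost per unit of regret of the follower. Let $\Lambda_\varepsilon$ be the set of minimizers of $\varepsilon\mu+w(\mu)$ over $\mu\ge0$.

**Proposition 2.1** *One has $\omega_\varepsilon\to\omega$ and*
$$i_\varepsilon(t)=\min_{\mu\ge0}\{\varepsilon\mu+W_\mu(t)\},\qquad \omega_\varepsilon=\min_{\mu\ge0}\{\varepsilon\mu+w(\mu)\},\qquad V_\varepsilon=\bigcup_{\mu\in\Lambda_\varepsilon}\mathcal A(\mu).\tag{1}$$
*Moreover:*

*i) $\mu^*<\infty$ if and only if some exact solution has finite $\kappa$. In this case $\mathcal A(\mu^*)$ is the set of exact solutions with least $\kappa$, the sets $\Lambda_\varepsilon\subseteq[0,\mu^*]$ shrink to $\mu^*$, and $(\omega_\varepsilon-\omega)/\varepsilon\to\mu^*$;*

*ii) if $\mu^*=\infty$, then $\min\Lambda_\varepsilon\to\infty$.*

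**Proof**
Every point of $\mathcal M(t)$ is a Slater point for the concave program defining $i_\varepsilon(t)$. Lagrangian duality gives the first formula in (1). The other two follow by minimizing in $(t,\mu)$, which is possible since $W_\mu\ge\omega$. The second formula gives $\omega_\varepsilon\to\omega$.

For $\mu\in\Lambda_\varepsilon$ we have $w(\mu)\le\omega_\varepsilon\to\omega$. Since $w$ is nonincreasing and exceeds $\omega$ on $[0,\mu^*[$, we get $\liminf_{\varepsilon\to0}\min\Lambda_\varepsilon\ge\mu^*$. This proves ii).

If $\mu^*<\infty$, then also $\varepsilon\mu\le\omega_\varepsilon-\omega\le\varepsilon\mu^*$ for $\mu\in\Lambda_\varepsilon$. Finally, $W_\mu(t)=\omega$ if and only if $t$ is exact and $\kappa(t)\le\mu$. These facts give i). $\square$

## 3 Existence of viscosity solutions for linear-quadratic problems

The key point is that $w$ is piecewise rational, and not merely algebraic.

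**Proposition 3.1** *Let $(PBOP)$ be linear-quadratic. Then every $\mathcal A(\mu)$ is a finite union of polytopes. Moreover, finitely many points cut $]0,\infty[$ into open intervals on each of which:*

*i) $w$ is a rational function;*

*ii) $\mathcal A(\mu)$ is a finite union of polytopes, each the convex hull of a fixed finite list of rational functions of $\mu$.*

*For rational data, these functions have rational coefficients.*

**Proof**
Write $G=\{(t,y):By+Dt\le b\}$, and put
$$f(t,y,z)=F(t,y)-F(t,z),\qquad q_\mu(t,y,z)=L(t,y)-\mu f(t,y,z).$$
Then $W_\mu(t)=\max_y\min_zq_\mu(t,y,z)$, with $y,z\in\mathcal K(t)$. The function $q_\mu(t,\cdot,\cdot)$ is concave-convex. So it has saddle points, and equals $W_\mu(t)$ at each of them.

A pair $(y,z)\in\mathcal K(t)^2$ is a saddle point if and only if there are sets of rows $I$, active at $(t,y)$, and $J$, active at $(t,z)$, such that
$$\nabla_yq_\mu\in\operatorname{cone}\{B_i:i\in I\},\qquad-\nabla_zq_\mu\in\operatorname{cone}\{B_j:j\in J\}.$$
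These cones are polyhedral and independent of $\mu$. Hence the saddle triples $x=(t,y,z)$ form a finite union of bounded sets
$$X(\mu)=\{x:H(\mu)x\le h(\mu)\},$$
with $H$ and $h$ affine in $\mu$. The minimum of $q_\mu$ on this union is $w(\mu)$, and its minimizers project onto $\mathcal A(\mu)$.

For one such $X(\mu)$ and a set $E$ of rows of $H$, consider the polytope
$$Z(\mu)=\{x\in X(\mu):H_E(\mu)x=h_E(\mu),\ \nabla q_\mu(x)\perp\ker H_E(\mu)\}.$$
A minimizer of $q_\mu$ on $X(\mu)$ belongs to $Z(\mu)$ when $E$ is its active set. Also, as is familiar in quadratic programming, $q_\mu$ is constant on $Z(\mu)$. Indeed, for $x,x'\in Z(\mu)$,
$$q_\mu(x)-q_\mu(x')=\tfrac12\langle\nabla q_\mu(x)+\nabla q_\mu(x'),x-x'\rangle=0.$$
So $\mathcal A(\mu)$ is the union of the projections of those $Z(\mu)$ on which $q_\mu=w(\mu)$. This proves the first assertion.

Gaussian elimination over the field of rational functions gives a basis of $\ker H_E(\mu)$ that is valid for all but finitely many $\mu$. Thus $Z(\mu)$ is described by a linear system whose coefficients are rational in $\mu$. By Cramer's rule, its vertices are among the values of finitely many rational functions.

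Whether these candidates are defined and feasible, and how the values of $q_\mu$ at them compare, depends on the signs of finitely many rational functions. Remove the zeros and poles of those that are not identically zero. On each remaining interval all the signs are constant, which gives i) and ii). Every step preserves rational coefficients. $\square$

Bounded rational functions have one-sided limits. Hence $\mathcal A(\mu)$ has a Hausdorff limit at each endpoint of these intervals, and this limit is a finite union of polytopes. We denote the limit at infinity by $\mathcal A(\infty)$.

For $k\ge1$, let $\gamma_k=(k+1)k^{-k/(k+1)}$. For $a>0$,
$$\min_{\mu>0}\{\varepsilon\mu+a\mu^{-k}\}=\gamma_k\,a^{1/(k+1)}\varepsilon^{k/(k+1)},\quad\text{attained at }\mu=(ka/\varepsilon)^{1/(k+1)}.\tag{2}$$

**Theorem 3.1** *Let $(PBOP)$ be linear-quadratic. Then $V$ is a nonempty finite union of polytopes, and $V_\varepsilon\to V$ in the Hausdorff distance. Exactly one of the following holds:*

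*a) $\mu^*<\infty$ and $\omega_\varepsilon-\omega=\mu^*\varepsilon+o(\varepsilon)$. Every viscosity solution is an exact solution, and minimizes $\kappa$ among the exact solutions.*

*b) $\mu^*=\infty$, $V=\mathcal A(\infty)$, and there are an integer $k\ge1$ and $a>0$ such that*
$$\omega_\varepsilon-\omega\ \sim\ \gamma_k\,a^{1/(k+1)}\,\varepsilon^{k/(k+1)}.$$
*For rational data, $a$ and the vertices of the polytopes forming $V$ are rational.*

*If $F(t,\cdot)$ is affine for every $t$, then a) holds if and only if an exact solution exists.*

**Proof**
Suppose that $\mu^*=\infty$. For large $\mu$, the function $w-\omega$ is rational, positive and tends to zero. So it equals $a\mu^{-k}+O(\mu^{-k-1})$, with $a>0$ and $k\ge1$ an integer, and this expansion can be differentiated. In particular, $w$ is strictly convex for large $\mu$.

By Proposition 2.1 ii), for small $\varepsilon$ the set $\Lambda_\varepsilon$ is then a single point $\mu_\varepsilon$, and $\mu_\varepsilon\to\infty$. The equation $\varepsilon=-w'(\mu_\varepsilon)$ gives $\mu_\varepsilon\sim(ka/\varepsilon)^{1/(k+1)}$. The asymptotic formula follows from (1), and $V_\varepsilon=\mathcal A(\mu_\varepsilon)\to\mathcal A(\infty)$. The rationality assertions follow from Proposition 3.1.

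Suppose that $\mu^*<\infty$. If $\mu^*=0$, then $V_\varepsilon=\mathcal A(0)$. Otherwise, on the left of $\mu^*$, the function $w-\omega$ is positive and rational, with a zero of some order $j\ge1$ at $\mu^*$. Recall that $\Lambda_\varepsilon\subseteq[0,\mu^*]$ shrinks to $\mu^*$.

- If $j=1$, then for small $\varepsilon$ the function $\varepsilon\mu+w(\mu)$ is strictly decreasing on a fixed left neighbourhood of $\mu^*$. Hence $V_\varepsilon=\mathcal A(\mu^*)$.
- If $j\ge2$, this function is strictly convex on such a neighbourhood, with left derivative $\varepsilon>0$ at $\mu^*$. Hence $\Lambda_\varepsilon$ is a single point smaller than $\mu^*$, and $V_\varepsilon\to\lim_{\mu\uparrow\mu^*}\mathcal A(\mu)$.

In both cases, continuity of $W$ gives
$$\lim_{\mu\uparrow\mu^*}\mathcal A(\mu)\subseteq V\subseteq\mathcal A(\mu^*).\tag{3}$$
Now a) follows from Proposition 2.1 i).

Finally, if $F(t,\cdot)$ is affine, Hoffman's lemma gives $\operatorname{dist}(y,\mathcal M(t))\le c_tR(t,y)$ on $\mathcal K(t)$. Since $L$ is Lipschitz on $G$, the number $\kappa(t)$ is finite for every $t$. We conclude by Proposition 2.1 i). $\square$

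**Remark 3.1** Apart from the last assertion, we used only the following facts: $R=\max_zf$, with $f$ quadratic, convex in $y$ and concave in $z$, and $\min_yR(t,y)=0$. They also hold for $f=\langle Qy+Q't+c,\,y-z\rangle$ with $Q$ positive semidefinite, not necessarily symmetric. So the convergence and the alternative a)–b) remain true when the lower level is a monotone affine variational inequality, regularized through its gap function.

## 4 Viscosity functions for bilinear problems

Let $(PBOP)$ be bilinear. Let $y_1,\dots,y_m$ be the vertices of $Y'$, and put $F_j=F(\cdot,y_j)$ and $L_j=L(\cdot,y_j)$. The set $T'$ is covered by the nonempty polytopes among
$$P_\alpha=\{t\in T':F_\alpha(t)\le F_j(t)\ \ \forall j\},\qquad\alpha=1,\dots,m,$$
which we call *cells*. For $t\in P_\alpha$,
$$W_\mu(t)=\max_j\{L_j(t)-\mu(F_j(t)-F_\alpha(t))\}.\tag{4}$$

Consider the polyhedral cone $\Gamma_\alpha=\{\lambda(t,1):\lambda\ge0,\ t\in P_\alpha\}$. Let $e$, $\ell$ and $d_\alpha$ be the linear maps on $\mathbb R^{n+1}$ defined by
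$$e(t,1)=1,\qquad\ell(t,1)=(L_j(t))_j,\qquad d_\alpha(t,1)=(F_j(t)-F_\alpha(t))_j .$$
Note that $d_\alpha\ge0$ on $\Gamma_\alpha$. We write $\mathbf 1=(1,\dots,1)\in\mathbb R^m$.

By Proposition 3.1, $w(\mu)=\sum_{h\ge0}w_h\mu^{-h}$ for large $\mu$, with $w_0=\omega$.

**Definition 4.1** *For $k\ge0$, the $k$-th viscosity function $U_k(t)$ is the infimum of the numbers $u$ for which there are a cell $P_\alpha$ and points $x_0=(t,1),x_1,\dots,x_{k+1}$ in $\Gamma_\alpha$ such that*
$$\ell(x_i)-d_\alpha(x_{i+1})\ \le\ \sum_{h=0}^{i}\tilde w_h\,e(x_{i-h})\,\mathbf 1,\qquad i=0,\dots,k,\tag{5}$$
*where $\tilde w_h=w_h$ for $h<k$ and $\tilde w_k=u$.*

The number $u$ multiplies only $e(x_0)=1$. So, for each cell, (5) is a linear system in $(t,u,x_1,\dots,x_{k+1})$. The points $x_i$ are successive corrections of the decision $t$. Each must make costly for the follower those responses that the previous one has left harmful to the leader.

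The next result shows that $w_k=\min U_k$. Hence the functions $U_k$ are determined recursively by linear programs, with no prior knowledge of $w$.

**Proposition 4.1** *As $\mu\to\infty$, the functions*
$$\Phi^k_\mu=\mu^k\Big(W_\mu-\sum_{h<k}w_h\mu^{-h}\Big)$$
*epi-converge to $U_k$. Moreover, $U_0=C$, $\min U_k=w_k$, and*
$$\mathcal A(\infty)\subseteq\operatorname{argmin}U_{k+1}\subseteq\operatorname{argmin}U_k.$$

**Proof**
Let $\mu_\nu\to\infty$, $t_\nu\to t$ and $\Phi^k_{\mu_\nu}(t_\nu)\le u$. Passing to a subsequence, we may assume that all the $t_\nu$ lie in one cell $P_\alpha$. Put $x_i^\nu=\mu_\nu^i(t_\nu,1)\in\Gamma_\alpha$. Multiplying the inequality $W_{\mu_\nu}(t_\nu)\le\sum_{h\le k}\tilde w_h\mu_\nu^{-h}$ by $\mu_\nu^i$ and using (4), we get for $0\le i\le k$
$$\ell(x^\nu_i)-d_\alpha(x^\nu_{i+1})\le\sum_{h=0}^k\tilde w_h\mu_\nu^{i-h}\,\mathbf 1=\Big(\sum_{h=0}^i\tilde w_h\,e(x^\nu_{i-h})+o(1)\Big)\mathbf 1 .$$
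Regard (5) as a system in $(x_1,\dots,x_{k+1})\in\Gamma_\alpha^{k+1}$. We have shown that it is solvable for right-hand sides converging to the one given by $(t,u)$. The right-hand sides for which a finite linear system is solvable form a closed set. Therefore $U_k(t)\le u$, which proves the lower inequality.

Conversely, let $x_0,\dots,x_{k+1}$ satisfy (5), and put $x(\mu)=\sum_i\mu^{-i}x_i\in\Gamma_\alpha$. Then $x(\mu)=e(x(\mu))\,(t_\mu,1)$, where $t_\mu\in P_\alpha$, $t_\mu\to t$ and $e(x(\mu))\to1$. Expand
$$\ell(x(\mu))-\mu\,d_\alpha(x(\mu))-\Big(\sum_{h\le k}\tilde w_h\mu^{-h}\Big)e(x(\mu))\,\mathbf 1$$
in powers of $\mu$. The coefficient of $\mu$ is $-d_\alpha(x_0)\le0$. Those of $\mu^0,\dots,\mu^{-k}$ are nonpositive by (5). Hence, by (4),
$$W_\mu(t_\mu)\le\sum_{h<k}w_h\mu^{-h}+u\mu^{-k}+O(\mu^{-k-1}).\tag{6}$$
Since $\min\Phi^k_\mu\to w_k$, this forces $u\ge w_k$. So the infimum defining $U_k(t)$ is attained when (5) is feasible, and (6) gives the upper inequality.

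It follows that $\min U_k=w_k$ and that $\mathcal A(\infty)\subseteq\operatorname{argmin}U_k$ for every $k$. If $U_{k+1}(t)<\infty$, dropping the last inequality of (5) shows that $U_k(t)\le w_k$. Finally, $U_0=C$ because a decreasing family epi-converges to the lower semicontinuous hull of its pointwise limit [17]. $\square$

Next we show that the hierarchy stops. Consider the polyhedra
$$Q_\alpha(\mu)=\{(s,u):s\in P_\alpha,\ u\ge L_j(s)-\mu(F_j(s)-F_\alpha(s))\ \ \forall j\}\subset\mathbb R^{n+1}.$$
A *basic solution* is the rational function of $\mu$ obtained by turning into equalities $n+1$ of these constraints whose determinant is not identically zero. Its $u$-coordinate is its *height*. Every vertex of $Q_\alpha(\mu)$ is the value of a basic solution.

The column of $u$ is constant and the other columns are affine in $\mu$. So every height has a denominator of degree at most $n$. For large $\mu$, the function $w$ is one of these finitely many heights.

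**Proposition 4.2** *One has $\operatorname{argmin}U_{2n}=\mathcal A(\infty)$.*

**Proof**
Let $U_{2n}(t)=w_{2n}$. By (6), there are a cell $P_\alpha$ and points $t_\mu\in P_\alpha$ converging to $t$ such that
$$W_\mu(t_\mu)-w(\mu)=O(\mu^{-2n-1}).$$
Write $(t_\mu,W_\mu(t_\mu))$ as a convex combination of vertices of $Q_\alpha(\mu)$ plus a nonnegative multiple of $(0,1)$.

All these vertices have height at least $w(\mu)$. The difference between a height and $w$ is a rational function whose denominator has degree at most $2n$. So there is $c>0$ such that, for large $\mu$, each vertex has height either $w(\mu)$ or at least $w(\mu)+c\mu^{-2n}$.

The vertices of the second kind therefore have total weight $O(1/\mu)$. Any convex combination of those of the first kind projects into $\mathcal A(\mu)$. Hence $\operatorname{dist}(t_\mu,\mathcal A(\mu))\to0$, and $t\in\mathcal A(\infty)$. The reverse inclusion is in Proposition 4.1. $\square$

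We now relate the coefficients $w_k$ to the depth.

**Proposition 4.3** *Let $k\ge1$, and assume that $w_h=0$ for $1\le h<k$. Then*
$$\{U_k<\infty\}=S_k,\qquad\{U_k\le0\}=S_{k+1}.$$
*Consequently, $r=\inf\{k\ge1:w_k\ne0\}$.*

**Proof**
Fix a cell, and put $g=\ell-\omega\,e\,\mathbf 1$. Let $\Gamma^i$ be the convex cone of points $x_0\in\Gamma_\alpha$ for which there are $x_1,\dots,x_i\in\Gamma_\alpha$ with
$$g(x_h)\le d_\alpha(x_{h+1})\qquad\text{for } 0\le h<i.$$
The sets $P_\alpha^i=\{t:(t,1)\in\Gamma^i\}$ are nested polytopes, and $P^0_\alpha=P_\alpha$. We claim that $P_\alpha^{i+1}=(P_\alpha^i)^\flat$.

We may assume that $P^i_\alpha\neq\emptyset$. Let $J$ be the set of indices $j$ such that $F_j=F_\alpha$ on $P_\alpha^i$; it contains $\alpha$. Let $s$ be any point in the relative interior of $P_\alpha^i$. Then $F_j(s)>F_\alpha(s)$ for $j\notin J$.

A point $t\in P_\alpha^i$ belongs to $P_\alpha^{i+1}$ if and only if $g(t,1)\le d_\alpha(x)$ for some $x\in\Gamma^i$. The components of $d_\alpha$ in $J$ vanish on $\Gamma^i$. The others can be made arbitrarily large by taking for $x$ a multiple of $(s,1)$. Hence
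$$P_\alpha^{i+1}=\{t\in P_\alpha^i:\max_{j\in J}L_j(t)\le\omega\}.$$
On the other hand, $\psi\ge\max_{j\in J}L_j$ on $P_\alpha^i$, with equality on the relative interior, which is dense. As $\psi\ge\omega$, the displayed set is $(P_\alpha^i)^\flat$. This proves the claim.

The operation $\flat$ commutes with finite unions of closed sets. So $S_i=\bigcup_\alpha P_\alpha^i$ for all $i$.

Under our assumption, (5) reads
$$g(x_i)\le d_\alpha(x_{i+1})\quad(i<k),\qquad g(x_k)\le d_\alpha(x_{k+1})+u\mathbf 1,$$
and the two identities follow. Since $w\ge\omega$, we have $w_k\ge0$. So $S_{k+1}\ne\emptyset$ if and only if $w_k=0$, and the last assertion follows by induction. $\square$

**Theorem 4.1 (Selection principle)** *Let $(PBOP)$ be bilinear, with $T'\subset\mathbb R^n$ and depth $r$.*

1. *An exact solution exists if and only if $r=\infty$. In this case every viscosity solution is exact, and minimizes $\kappa$ among the exact solutions.*

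2. *If there is no exact solution, then $1\le r\le n$ and*
$$V=\operatorname{argmin}U_{2n}\subseteq\dots\subseteq\operatorname{argmin}U_r\subseteq S_r .$$
*Moreover, $\varepsilon^{-r/(r+1)}(i_\varepsilon-\omega)$ epi-converges to $\gamma_rU_r^{1/(r+1)}$ as $\varepsilon\to0$. In particular, with $\min U_r>0$,*
$$\omega_\varepsilon-\omega\ \sim\ \gamma_r\,(\min U_r)^{1/(r+1)}\,\varepsilon^{r/(r+1)}.$$

**Proof**
Point 1. By Proposition 4.3, $r=\infty$ if and only if $w(\mu)=\omega$ for large $\mu$, that is, $\mu^*<\infty$. Apply Theorem 3.1.

Point 2. Here $w-\omega$ is, for large $\mu$, a nonzero rational function whose denominator has degree at most $n$. So $r\le n$, and $w_r>0$. The description of $V$ follows from Theorem 3.1 b) and Propositions 4.1–4.3.

It remains to prove the epi-convergence. Note that $\Phi_\mu^r=\mu^r(W_\mu-\omega)$.

Let $\varepsilon_\nu\to0$ and $t_\nu\to t$, with $i_{\varepsilon_\nu}(t_\nu)-\omega=O(\varepsilon_\nu^{r/(r+1)})$. Let $\mu_\nu$ attain the first minimum in (1) at $t_\nu$. Then $w(\mu_\nu)\to\omega$, so $\mu_\nu\to\infty$. By (2),
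$$i_{\varepsilon_\nu}(t_\nu)-\omega=\varepsilon_\nu\mu_\nu+\mu_\nu^{-r}\Phi^r_{\mu_\nu}(t_\nu)\ \ge\ \gamma_r\,\Phi^r_{\mu_\nu}(t_\nu)^{1/(r+1)}\varepsilon_\nu^{r/(r+1)},$$
and Proposition 4.1 gives the lower inequality.

For the upper one, let $U_r(t)<\infty$. Take $\mu=(rU_r(t)/\varepsilon)^{1/(r+1)}$ and the point $t_\mu$ of (6) with $u=U_r(t)$. Then use $i_\varepsilon(t_\mu)\le\varepsilon\mu+W_\mu(t_\mu)$ and (2). $\square$

## 5 Computation of viscosity solutions

In this section, a bilinear problem is given by rational inequalities describing $T'$ and by the list of rational affine functions $(F_j,L_j)$, which we call *actions*. When $T'$ is a simplex, this is a bimatrix game.

**Theorem 5.1** *For such an input, one can compute in polynomial time the depth and a viscosity solution. If no exact solution exists, the output is rational, and one also obtains $V$ as a union of at most $m$ projections of explicit polyhedra. Otherwise, the output is an exact solution with real algebraic coordinates.*

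**Proof**
Basic solutions are ratios of determinants, which are polynomials in $\mu$ of degree at most $n+1$ with coefficients of polynomial bit size. So the Taylor coefficients $w_0,\dots,w_{2n}$ have polynomial bit size. They are computed one after the other from $w_k=\min U_k$, by solving at most $m$ linear programs of polynomial size for each $k$.

This gives $r$, since $r=\infty$ if and only if $w_1=\dots=w_n=0$. If $r<\infty$, then $V$ is described by (5) with $k=2n$ and $u=w_{2n}$, and we are done.

Let $r=\infty$. For rational $\mu$, at most $m$ linear programs give $w(\mu)$ and a minimizer of $W_\mu$. If $w(0)=\omega$, any minimizer of $W_0$ is a viscosity solution. So assume that $\mu^*>0$.

Let $\Pi$ consist of the nonzero polynomials among the following, for all cells:

- the determinants of the basic solutions;
- the numerators of their constraint slacks;
- the numerators of the differences between two heights, or between a height and $\omega$.

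These have degree $O(n)$ and coefficients of polynomial bit size. Apply the root bounds of Cauchy and Mahler [18, Chapter 10] to products of two of them. We obtain, without listing $\Pi$, a polynomially bounded integer $p$ such that all real roots of members of $\Pi$ are smaller than $2^p$ and any two distinct ones are more than $2^{-p}$ apart.

On the left of $\mu^*$, the function $w$ is a height different from $\omega$ and tending to $\omega$. So $\mu^*$ is one of these roots. As $w$ is monotone, bisection gives rationals $\mu_0<\mu^*\le\mu_1$ with $\mu_1-\mu_0<2^{-p}$. Then $\mu^*$ is the only root in $[\mu_0,\mu_1]$.

Compute a basic solution $(\tau(\mu),u(\mu))$ that is feasible with height $w(\mu_0)$ at $\mu_0$. No member of $\Pi$ changes sign on $[\mu_0,\mu^*[$. Hence $\tau(\mu)\in\mathcal A(\mu)$ and $u(\mu)=w(\mu)$ on this interval.

The number $\mu^*$ is the only root in $[\mu_0,\mu_1]$ of the numerator of $u-\omega$. The function $\tau$ is bounded on $[\mu_0,\mu^*[$, so in lowest terms it is regular at $\mu^*$. By (3), $\tau(\mu^*)\in V$. $\square$

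**Remark 5.1** The limit is easier to compute than the regularized problems themselves. By [19], it is NP-hard to decide whether $g\le p^2$ somewhere on a polytope, where $g,p$ are affine and, after rescaling, $0\le p\le1$. Take $\varepsilon=1$ and the two actions $(0,-p)$ and $(1+p,g)$. By (1),
$$i_1=\min_{\mu\ge0}\max\{\mu-p,\ g-\mu p\},$$
which is nonpositive exactly where $g\le p^2$. So computing $\omega_\varepsilon$ is NP-hard.

We turn to the strict Ekeland family $\widetilde{\mathfrak E}$ of [1, Section 3], with $Y'$ the standard simplex and the $\ell^1$ norm:
$$\widetilde{\mathcal E}^\varepsilon(t)=\{y\in Y':F(t,y)<F(t,y')+\varepsilon\|y-y'\|_1\ \ \forall y'\in Y'\setminus\{y\}\}.$$
Passing from $y$ to $y'$ moves a mass $\frac12\|y-y'\|_1$. So $\widetilde{\mathcal E}^\varepsilon(t)$ is the face spanned by the actions with regret less than $\delta=2\varepsilon$. This is an inner regularization in the sense of [1]. Its regularized cost is
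$$i^{E}_\varepsilon(t)=\max\{L_j(t):R(t,y_j)<\delta\},$$
which is the objective studied in [9]. The $\widetilde{\mathfrak E}$-viscosity solutions are defined as in Definition 2.1, with $i^E_\varepsilon$ in place of $i_\varepsilon$.

**Theorem 5.2** *It is NP-hard to find a point at sup-distance less than $1/2$ from an $\widetilde{\mathfrak E}$-viscosity solution of a bimatrix game, even among games that have one.*

**Proof**
Take a graph with $N$ vertices, at least one edge, and vertex cover number $\beta$. Orient its edges arbitrarily, and let $q$ be an integer with $0\le q<N$. Let $T'$ be the simplex of points $(s,\zeta,x)\in\mathbb R_+^{N+2}$ with $s+\zeta+\sigma\le1$, where $\sigma=\sum_vx_v$. The actions are:

| Action | $F_j$ | $L_j$ |
|---|---|---|
| 1 | $s$ | $s+\sigma$ |
| 2 | $s+\zeta$ | $1$ |
| one for each edge $uv$ | $s+x_u$ | $s+\sigma+N(\zeta-x_v)$ |
| 3 | $1-s$ | $(q+\frac12)(1-s)$ |
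| 4 | $2(1-s)$ | $1$ |

Let $\delta$ be small, and consider a point $t$ with $i_\varepsilon^E(t)<1$.

If $s\le1/2$, action 1 is optimal, and action 2 forces $\zeta\ge\delta$. Let $\theta$ be the largest of $0$ and the numbers $\zeta-x_v$, over the edges $uv$ with $x_u<\delta$. The set $\{v:x_v+\theta\ge\delta\}$ is a vertex cover. Hence
$$i^E_\varepsilon(t)\ge s+\sigma+N\theta=s+\sum_v(x_v+\theta)\ge s+\beta\delta .$$
The value $\beta\delta$ is attained at $s=0$, $\zeta=\delta$, with $x$ equal to $\delta$ times the indicator of a minimum cover.

If $s\ge1/2$, action 3 is optimal, and action 4 forces $1-s\ge\delta$. Hence
$$i_\varepsilon^E(t)\ge(q+\tfrac12)(1-s)\ge(q+\tfrac12)\delta .$$
This value is attained at $(1-\delta,0,0)$.

Since $0\le\psi\le i_\varepsilon^E$, the regularized values tend to $\omega=0$. If $\beta\le q$, all minimizers have $s=0$, and the origin is an $\widetilde{\mathfrak E}$-viscosity solution. If $\beta>q$, all minimizers have $s=1-\delta$, and $(1,0,0)$ is the only $\widetilde{\mathfrak E}$-viscosity solution. So an approximation as in the statement decides whether $\beta\le q$. $\square$

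## 6 Examples and counterexamples

The first example shows that every exponent $k/(k+1)$ occurs and that the bound $r\le n$ is sharp.

**Example 6.1** Let $T'=[0,1]^n$, and put $t_0=1$. Take the actions $(0,t_n)$ and $(t_j,t_{j-1})$, $1\le j\le n$. Then
$$W_\mu(t)=\max\{t_n,\ 1-\mu t_1,\ t_1-\mu t_2,\ \dots,\ t_{n-1}-\mu t_n\}.$$
Chaining these terms gives $1\le(1+\mu+\dots+\mu^n)W_\mu(t)$, with equality when they all coincide. Hence $w(\mu)=(1+\mu+\dots+\mu^n)^{-1}$. So $\omega=0$, $r=n$ and $\omega_\varepsilon\sim\gamma_n\varepsilon^{n/(n+1)}$. For $1\le i\le n$, the set $S_i$ is the face on which the last $i$ coordinates vanish. The only viscosity solution is the origin, although a whole facet minimizes $C$.

Two inner regularizations may have no viscosity solution in common.

**Example 6.2** Take the game of Theorem 5.2 with $\beta>q$, for instance a single edge and $q=0$. The set $S_1$ consists of the segment $\{(0,\zeta,0):0\le\zeta\le1\}$ and the point $(1,0,0)$. On this set, $\psi(0,\zeta,0)=N\zeta$ for $\zeta>0$, and $\psi=1$ at the two other points. So $S_2=\{0\}$ and $S_3=\emptyset$. By Theorem 4.1, $V=\{0\}$, whereas the only $\widetilde{\mathfrak E}$-viscosity solution is $(1,0,0)$.

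With a quadratic follower, an existing exact solution may be missed.

**Example 6.3** Let $T'=[0,1]$, $Y'=[0,1]^2$, and
$$F=ty_1+y_2^2,\qquad L=t(1-t)+(1-t)y_1+4ty_2 .$$
Then $\psi(0)=1$ and $\psi(t)=t(1-t)$ for $t>0$, so $t=1$ is the only exact solution. For $\mu\ge8$,
$$W_\mu(t)=t(1-t)+\max\{0,1-t-\mu t\}+4t^2/\mu .$$
This function decreases up to $t=1/(1+\mu)$, where its value is asymptotic to $1/\mu$. It is concave afterwards, and $W_\mu(1)=4/\mu$. Hence $\mu^*=\infty$ and $V=\{0\}$.

The assumptions on degree and concavity in Theorem 3.1 cannot be dropped.

**Example 6.4** Let $T'=Y'=[0,1]$. For $F=y^3$ and $L=y$, the error is $\varepsilon^{1/3}$. For $F=ty$ and the nonconcave cost $L=t^2+y^2$, the error is $2\varepsilon$ for small $\varepsilon$, and yet no exact solution exists.

For smooth data, viscosity solutions need not exist at all.

**Example 6.5** Let $T'=Y'=[0,1]$, $L=y$ and $F=y^2+c\,t\,g(y)$. Here $g(y)=e^{-1/y}\sin(1/y)$, $g(0)=0$, and $c>0$ satisfies $c|g''|\le1$ on $[0,1]$. Then $F(t,\cdot)$ is strongly convex and strictly increasing. For small $\varepsilon$, the value $i_\varepsilon(t)$ is the root of $F(t,\cdot)=\varepsilon$.

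Let $\bar y>0$ be small. If $g(\bar y)>0$ and $\varepsilon=F(1,\bar y)$, then $F(t,\bar y)<\varepsilon$ for $t<1$, so $V_\varepsilon=\{1\}$. Likewise, if $g(\bar y)<0$ and $\varepsilon=F(0,\bar y)$, then $V_\varepsilon=\{0\}$. Both cases occur for arbitrarily small $\varepsilon$, so $V=\emptyset$.

The hypotheses of [1, Theorem 4.1, Point 1] hold here. That theorem must therefore be read as providing a cluster point for each sequence of tolerances separately.

## 7 Conclusions

For linear-quadratic problems with a leader's cost concave in the follower's variable, the regularized solution sets converge, and the exponents of the error belong to a discrete list. For bilinear problems, a vanishing tolerance does more than minimize the relaxed cost $C$. It finds an exact solution if there is one. Otherwise it reaches the last nonempty set $S_r$, and selects within it the minimizers of explicit viscosity functions, as in Attouch's theory. When the actions are listed, this refinement of the pessimistic Stackelberg solution is computable in polynomial time, while its Ekeland counterpart is NP-hard.

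These results are finite-dimensional, and the viscosity functions are explicit only for bilinear data. Explicit viscosity functions for quadratic followers remain to be found, as does the set of possible exponents when the leader's cost is not concave.
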